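\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\rf}{\mathrm{ref}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\med}{median}

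\title{Minimax Regret under Persistent Corruption for Nonlinear Contextual Bandits and Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corruption-robust algorithms for contextual bandits and Markov decision processes (MDPs) charge the adversary for every corrupted observation. Their guarantees fail when the corruption persists, since one state-action pair that stays wrong can use a budget linear in the number of rounds $T$. We determine the price of such corruption under general function approximation. Suppose that the function class has eluder dimension $d$ and covering number $N$, that it is arbitrarily wrong at $k$ unknown pairs, and that an adversary also has the usual budget $\zeta$. Regret is measured against the optimal value, with no credit for corruption that happens to help. For contextual bandits, weighted least squares with a new choice of weights has regret $\tO(\sqrt{dT(\ln N+k)}+d(k+1)\zeta)$. For episodic MDPs we prove the same bound up to powers of the horizon. Every term is necessary already for linear classes. We also give a regression-based algorithm with $\sqrt T$ regret when the adversary has unlimited control of $k$ whole regions of the state-action space. The MDP results use closure under backups of all bounded functions. We show that under ordinary Bellman completeness, a single corrupted pair can make learning exponentially hard.
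\end{abstract}

\section{Introduction}

This paper concerns contextual bandits and episodic MDPs with general function approximation, in which a few parts of the environment are corrupted and stay corrupted. A defaced traffic sign misleads a vehicle each time it passes. A product with a false description disappoints every customer to whom it is shown. A learned representation may be accurate everywhere except at a few bottleneck states. In each case the damage is confined to few places, but nothing limits how often those places are visited.

The theory of adversarial corruption, which began with \citet{lykouris2018}, counts visits. It sums the error in each observation to a budget $\zeta$ and aims at regret that is additive in $\zeta$. \citet{he2022} obtained the optimal bound $\tO(d\sqrt T+d\zeta)$ for linear contextual bandits by weighting samples according to their uncertainty. \citet{ye2023} extended the method to classes of eluder dimension $d$ and covering number $N$. They proved a bound of $\tO(\sqrt{dT\ln N}+d\zeta)$ for bandits and an analogue for MDPs. Corrupted traffic signs are among their motivating examples, and in their definitions the corrupted environment is fixed over time. Yet if that environment differs from the model by a constant at one pair, repeating the pair gives $\zeta=\Theta(T)$. Bounds for uniform misspecification are then linear in $T$ as well. Adding all sparse modifications to the class raises its eluder dimension to the number of state-action pairs. We therefore ask whether a learner can pay once for each corrupted \emph{place}, and what the price is.

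There are two obstacles. (i) The learner must extrapolate from data that it cannot check. Many samples at one pair make the model confident about other pairs, even when that pair is corrupted. Splitting the data into about $k$ parts and voting restores safety, but it multiplies $\ln N$ by $k$. (ii) In an MDP, whether a pair agrees with the model depends on the next value function, which is learned from the same data. A union bound over value functions at each pair brings the product $k\ln N$ back. We overcome both, with the following results.

\begin{itemize}
\item For contextual bandits, we weight a sample by comparing the uncertainty of the model with the uncertainty left by the samples of that pair alone. The regret is $\tO(\sqrt{dT(\ln N+k)}+d(k+1)\zeta)$, and the algorithm needs only weighted regression and optimization over confidence sets (Theorem~\ref{thm:bandit}). It also yields the optimal exponent of $T$ when the misspecification is bounded in any $\ell_q$ norm (Corollary~\ref{cor:lq}).
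\item For MDPs, we obtain regret $\tO(H\sqrt{dT(\ln N+Hk)}+dH(Hk+1)\zeta)$, where $H$ is the horizon (Theorem~\ref{thm:mdp}). There are no further lower-order terms and no dependence on the number of states or actions. This algorithm is not computationally efficient in general. A second algorithm, based on regression, has a larger dependence on $k$ but tolerates $k$ regions in which the adversary acts freely at every visit (Theorem~\ref{thm:region}).
\item We prove a lower bound of order $\sqrt{d(k+1)T}+d(k+1)\zeta$, capped at $T$ (Theorem~\ref{thm:lower}). Up to logarithms, a corrupted pair thus costs as much as one unit of log-covering number, and persistent corruption multiplies the price of transient corruption. We also show that ordinary Bellman completeness gives no protection against one corrupted pair (Theorem~\ref{thm:complete}).
\end{itemize}

\subsection{Related Work}

We compare with the closest work here and leave the rest to Appendix~\ref{app:related}. From \citet{ye2023} we take the adversary that sees the action, closure under backups of all bounded functions, and weighted regression over nested confidence sets. For $k=0$ our first two bounds have the form of theirs. For $k\ge1$, no choice of weights in their algorithm suffices. If the class contains only the reward vector $(1,\frac12)$ and the true vector is $(0,\frac12)$, acting greedily for a member of the class gives linear regret. Their MDP algorithm is regression-based, while Algorithm~\ref{alg:mdp} is not, so Theorem~\ref{thm:mdp} does not replace their result.

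\citet{ghosh2017} showed that sparse deviations from a linear bandit force linear regret on algorithms that are optimal for linear rewards, and gave an algorithm for large, non-sparse deviations. The hard instances hide an arm that is better than the model predicts. Our benchmark excludes such hidden gains (Remark~\ref{rem:benchmark}). \citet{jiang2018} and \citet{vemula2021} studied a \emph{given} model that is wrong at some state-action pairs, and the latter learn model-free values at the wrong transitions. Here the model must be learned from the corrupted data, so a disagreement at a pair does not show that the pair is at fault. We know of no earlier regret bound for this problem that is sublinear and independent of the numbers of states and actions.

\section{Preliminaries}

\textbf{Notations.} We write $z=(x,a)\in\cZ=\cX\times\cA$, $[n]=\{1,\dots,n\}$, $u\wedge v=\min(u,v)$ and $u\vee v=\max(u,v)$. The point of $[l,r]$ nearest to $u$ is $\clip(u;l,r)$. To avoid questions of measurability, $\cX$ and the set of possible rewards are countable and $\cA$ is finite. No bound depends on their sizes. Function classes are compact in the supremum norm. We fix $T\ge2$ and $\delta\in(0,1)$, and put $\iota=\ln(20HT^2/\delta)$, with $H=1$ for bandits.

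\subsection{Nonlinear Contextual Bandits with Persistent Corruption}

In round $t$ an adversary picks a context $x_t$, the agent picks $a_t$, and a reward $r_t\in[0,1]$ is drawn with conditional mean $f_*(z_t)+c_t$. Here $f_*:\cZ\to[0,1]$ is fixed, and the adversary chooses $c_t$ after seeing $a_t$. The agent is given a class $\cF$ of functions $\cZ\to[0,1]$.

\begin{definition}[Corruption levels for bandits]\label{def:bandit}
The instance has persistent level $k$, uniform level $\xi$ and transient level $\zeta$ if there are $f_b\in\cF$ and $K\subset\cZ$ with
\[
|K|\le k,\qquad |f_*(z)-f_b(z)|\le\xi\ \text{ for all }z\notin K,\qquad \sum_{t=1}^T|c_t|\le\zeta .
\]
\end{definition}

Pairs in $K$ are called \emph{corrupted} and the others \emph{clean}. The agent knows the levels but not $K$. The \textbf{learning objective} is to minimize
\[
\reg(T)=\sum_{t=1}^T\Big[\max_{a}\,(f_*\wedge f_b)(x_t,a)-f_*(x_t,a_t)\Big].
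\]

\begin{remark}\label{rem:benchmark}
This is the ordinary regret for $f_*$ if corruption only lowers rewards. It is at least the regret against the best clean action of each round, less $\xi T$. Neither $f_*$ nor $f_b$ alone can serve as the benchmark. If $\cF=\{0\}$ and one of $2T$ actions secretly pays $1$, no agent finds it with probability above $1/2$. In the other direction, corruption may destroy the only action that is good for $f_b$.
\end{remark}

\subsection{Nonlinear MDPs with Persistent Corruption}

The environment is an episodic MDP with horizon $H$, rewards in $[0,1]$, mean rewards $r^h$ and transition kernels $P^h$. Initial states may be adversarial. For $V:\cX\to[0,1]$, let $\cT^hV=r^h+P^hV$. We write $V^h_\pi$ for the value of a policy $\pi$, and assume that the optimal value satisfies $V_*^h\le1$. All value functions vanish at step $H+1$. The agent is given classes $\cF^h$ of functions $\cZ\to[0,2]$. After seeing $z_t^h$, the adversary may change the law of $(r_t^h,x_t^{h+1})\in[0,1]\times\cX$. We denote the expectation under the changed law by $\E_t^h$.

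\begin{definition}[Corruption levels for MDPs]\label{def:mdp}
The instance has persistent level $k$ and transient level $\zeta$ if the following hold for each $h$.
\begin{enumerate}
\item There is a set $K^h$ of at most $k$ pairs such that, for every $V:\cX\to[0,1]$ (only $V=0$ if $h=H$), some function $\cT_b^hV\in\cF^h$ equals $\cT^hV$ outside $K^h$.
\item $\sum_t\zeta_t^h\le\zeta$, where $\zeta_t^h=\sup_{V:\cX\to[0,1]}\big|\E_t^h[r_t^h+V(x_t^{h+1})]-\cT^hV(z_t^h)\big|$.
\end{enumerate}
\end{definition}

For $k=0$ the first condition is the closure assumption of \citet{wang2020}. An example for general $k$ is a linear MDP \citep{jin2020} in which the rewards and transitions of $k$ pairs per step are replaced arbitrarily. The benchmark is
\[
Q_\circ^h=\cT^hV_\circ^{h+1}\wedge\cT_b^hV_\circ^{h+1},\qquad V_\circ^h(x)=\max_aQ_\circ^h(x,a),
\]
and the \textbf{learning objective} is to minimize $\reg(T)=\sum_t[V_\circ^1(x_t^1)-V^1_{\pi_t}(x_t^1)]$.

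Let $V_\dagger$ be the optimal value when rewards are counted only until the first corrupted pair, so that $Q_\dagger^h(z)=\one\{z\notin K^h\}\,\cT^hV_\dagger^{h+1}(z)$. Backward induction gives $V_\dagger\le V_\circ\le V_*$. Thus $\reg(T)$ is the ordinary regret if some optimal policy avoids the corrupted pairs. The same is true if the corruption is harmful, meaning that $\cT^hV_*^{h+1}\le\cT_b^hV_*^{h+1}$ for all $h$.

\subsection{Eluder Dimension and Covering Number}

\begin{definition}[\citealp{russo2013}]
A point $z$ is $\epsilon$-independent of $z_1,\dots,z_n$ if some $f,g\in\cF$ satisfy $\sum_i(f-g)^2(z_i)\le\epsilon^2$ and $|f(z)-g(z)|>\epsilon$. The eluder dimension $\dim_E(\cF,\epsilon)$ is the largest length of a sequence in which, for some $\epsilon'\ge\epsilon$, each point is $\epsilon'$-independent of those before it.
\end{definition}

Let $N(\gamma,\cF)$ be the size of a smallest $\gamma$-cover of $\cF$ in the supremum norm. We take covers to have the same range as the class. Throughout, $d=1\vee\max_h\dim_E(\cF^h,1/T)$ and $N=2\vee\max_hN(1/T,\cF^h)$.

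\section{Algorithms}

The first two algorithms have a parameter $\alpha>0$, and we write $\rho(u)=u^2\wedge\alpha|u|$. In these algorithms we take $\zeta\ge1$. Replacing $\zeta$ by $\zeta\vee1$ changes our bounds only by a constant factor whenever they are below $T$.

\subsection{Bandits with General Function Approximation}

We keep two intervals for each pair. The \emph{local interval} $\bar r_t(z)\pm b_t(z)$ uses only the $n$ earlier rewards at $z$. Its center is their average and its radius is
\[
b_t(z)=1\wedge\big(\sqrt{\iota/n}+\zeta/n\big),
\]
with $\bar r_t(z)=0$ and $b_t(z)=1$ if $n=0$. It is meant to contain $f_*(z)$. The \emph{model interval} $[L_t(z),U_t(z)]$ is meant to contain $f_b(z)$. Its endpoints are the minimum and maximum of $f(z)$ over $\cF_t$, where
\begin{equation}\label{eq:wls}
\hat f_t\in\argmin_{f\in\cF_{t-1}}\sum_{s<t}\omega_s(f(z_s)-r_s)^2,\qquad
\cF_t=\Big\{f\in\cF_{t-1}:\sum_{s<t}\omega_s(f-\hat f_t)^2(z_s)\le\beta^2\Big\}.
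\end{equation}
Put $w_t=U_t(z_t)-L_t(z_t)$ and $b_t=b_t(z_t)$. The weight of the new sample is
\begin{equation}\label{eq:weight}
\omega_t=\begin{cases}\rho(w_t\wedge b_t)/w_t^2&\text{if }w_t>0\text{ and }L_t(z_t)-b_t-\xi\le\bar r_t(z_t)\le U_t(z_t)+b_t+\xi,\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{Count-Weighted Eluder UCB}\label{alg:bandit}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cF_0=\cF$ and $\alpha,\beta,\xi,\zeta$.
\FOR{$t=1,\dots,T$}
\STATE Compute $\hat f_t$ and $\cF_t$ by \eqref{eq:wls}, and observe $x_t$.
\STATE Play an action $a_t$ that maximizes $U_t(x_t,a)\wedge\big(\bar r_t(x_t,a)+b_t(x_t,a)\big)$.
\STATE Set $\omega_t$ by \eqref{eq:weight} and receive $r_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To see the reason for these weights, take $\rho(u)=u^2$ and ignore $\xi$ and $\zeta$. A corrupted sample is kept only if the two intervals meet, so its bias is $\cO(w_t+b_t)$. After weighting, its effect on the regression is $\cO(b_t^2)=\cO(\iota/n)$. This sums to $\tO(1)$ over all visits to the pair. The loss of information does no harm: the regret at a clean pair is of order $w_t\wedge b_t=\sqrt{\omega_t}\,w_t$, which is exactly the quantity that the eluder dimension controls. The linear part of $\rho$ plays the role of the weights of \citet{he2022} and \citet{ye2023}, and handles the transient corruption.

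\subsection{MDPs with General Function Approximation}

\textbf{The model estimate.} Let $\cV^h$ consist of the functions $V:\cX\to[0,1]$ that, for some $f\in\cF^h$, equal $1\wedge\max_af(\cdot,a)$ at all but $k$ states. Let $\cV^{H+1}=\{0\}$. For $f,g\in\cF^h$, put $\psi_{f,g}=\clip(f-g;-\alpha,\alpha)$ and
\[
\ell_s^h(f,g,V)=\psi_{f,g}(z_s^h)\Big(\frac{f(z_s^h)+g(z_s^h)}2-r_s^h-V(x_s^{h+1})\Big).
\]
A positive value is evidence that $g$ fits the backup of $V$ better than $f$ does. We say that $f$ \emph{fits} $V$ at episode $t$ if
\begin{equation}\label{eq:test}
\min_{|S|\le k}\ \max_{|S'|\le k}\ \sum_{s<t:\ z_s^h\notin S\cup S'}\ell_s^h(f,g,V)\le\beta^2\qquad\text{for every }g\in\cF^h,
\end{equation}
where $S,S'\subset\cZ$. This discards the $k$ pairs most hostile to $f$ and the $k$ most favorable to it. Given the current estimate $V_t^{h+1}$, define
\begin{equation}\label{eq:U}
U_t^h(z)=\sup\big\{f(z):\ f\in\cF^h\text{ fits some }V\in\cV^{h+1}\text{ with }V\le V_t^{h+1}\big\},\qquad \sup\emptyset=0 .
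\end{equation}

\textbf{The local estimate.} Each sample carries the \emph{frozen target} $y_s^h=r_s^h+V_s^{h+1}(x_s^{h+1})$, which is never recomputed. Suppose that $z$ was visited $n$ times at step $h$ before episode $t$, and let $m=\lfloor n/(H+1)\rfloor$. Let $\bar y_t^h(z)$ be the average of the frozen targets of the last $m$ visits, and let $b_t^h(z)=\sqrt{2\iota/m}+\zeta/m$. If $m=0$, put $\bar y_t^h(z)=0$ and $b_t^h(z)=\infty$. The update is
\begin{equation}\label{eq:update}
Q_t^h=Q_{t-1}^h\wedge\clip\big(U_t^h;\ \bar y_t^h-b_t^h,\ \bar y_t^h+b_t^h\big),\qquad V_t^h(x)=\max_aQ_t^h(x,a).
\end{equation}

\begin{algorithm}[ht]
\caption{Trimmed Value Iteration with Local Clipping}\label{alg:mdp}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\{\cF^h\}$ and $k,\alpha,\beta,\zeta$. Set $Q_0^h\equiv1$.
\FOR{$t=1,\dots,T$}
\STATE For $h=H,\dots,1$, compute $U_t^h$ by \eqref{eq:U} and $Q_t^h,V_t^h$ by \eqref{eq:update}.
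\STATE Play the greedy policy $\pi_t$ of $Q_t$, and store the transitions and frozen targets.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Frozen targets need no union bound over value functions, so the local radius involves neither $\ln N$ nor $k$. Their drawback is that they become stale when the values fall. The \emph{lower} end of the clipping interval limits this effect. It stops the model from lowering a well-sampled pair far below what the samples at that pair support.

\subsection{Corrupted Regions}\label{sec:region}

In a continuous space, a corrupted sign affects many different states. To model this, let $\cZ$ be divided into $M\ge2$ known regions, such as road segments, items or users. Each $K^h$ is now a union of at most $k\ge1$ regions, fixed before the agent draws its random bits. Outside $K^h$ the MDP is followed, and the closure condition of Definition~\ref{def:mdp} holds. Inside $K^h$ the adversary chooses the reward in $[0,1]$ and the next state freely at every visit.

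Draw $J=\lceil32(\ln M+\iota)\rceil$ independent, uniformly random maps from the regions to $8k$ buckets. For $j\in[J]$, let $D_j(z)$ be the earlier samples at step $h$ whose region shares a bucket with that of $z$ under the $j$th map. Let $\hat f_D$ be the least-squares fit in $\cF^h$ to the targets $r_s^h+V_t^{h+1}(x_s^{h+1})$, $s\in D$. Define
\[
B_D(z)=\sup_{f,g\in\cF^h}\frac{|f(z)-g(z)|}{\sqrt{1+\sum_{s\in D}(f-g)^2(z_s^h)}},\qquad
W_t^h(z)=\frac8J\sum_{j=1}^J\big(1\wedge\beta B_{D_j(z)}(z)\big).
\]
As in \citet{ye2023}, the bound depends on the size of the bonus class. We let $N_B$ be the largest, over $h$, of the $T^{-2}$-covering numbers of the class of all $B_D$ with $|D|\le T$.

\begin{algorithm}[ht]
\caption{Median LSVI-UCB with Audits}\label{alg:region}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\FOR{$h=H,\dots,1$}
\STATE Set $Q_t^h(z)=0$ if the region of $z$ is banned at step $h$.
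\STATE Otherwise set $Q_t^h(z)=1\wedge\med_{j\in[J]}\big(\hat f_{D_j(z)}(z)+\beta B_{D_j(z)}(z)\big)$, using the lower median.
\STATE Set $V_t^h(x)=\max_aQ_t^h(x,a)$.
\ENDFOR
\STATE Play the greedy policy of $Q_t$.
\STATE For each $h$, add $Q_t^h(z_t^h)-W_t^h(z_t^h)-r_t^h-V_t^{h+1}(x_t^{h+1})$ to the step-$h$ \emph{debt} (initially $0$) of the visited region. Ban the region at step $h$ for good if its debt after $n$ visits exceeds $\sqrt{2n\iota}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Bandits with General Function Approximation}

\begin{theorem}\label{thm:bandit}
Under Definition~\ref{def:bandit}, let $\Lambda=\ln N+(k+1)\iota+T\xi^2$, $\alpha=\Lambda/((k+1)\zeta)$ and $\beta^2=200\Lambda\iota$. With probability at least $1-\delta$, Algorithm~\ref{alg:bandit} satisfies
\[
\reg(T)=\cO\big(\sqrt{dT\Lambda\iota^3}+d(k+1)\zeta\iota^3\big)
=\tO\Big(\sqrt{dT(\ln N+k)}+\sqrt d\,\xi T+d(k+1)\zeta\Big).
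\]
\end{theorem}

\textbf{Interpretation.} Without transient corruption, up to $\ln N$ pairs can be arbitrarily wrong at only a logarithmic cost. For a linear class of dimension $d$ and $\xi=0$, the bound is $\tO(\sqrt{d(d+k)T}+d(k+1)\zeta)$, and each optimization over the class is a convex program. The term $\sqrt d\,\xi T$ is the known price of uniform misspecification \citep{lattimore2020}. Trading $k$ against $\xi$ gives the whole range between sparse and uniform errors.

\begin{corollary}\label{cor:lq}
Suppose that there is no transient corruption and that $\sum_z|f_*(z)-f_b(z)|^q\le C^q$ for known $C,q>0$. With a suitable choice of $k$ and $\xi$, Algorithm~\ref{alg:bandit} has regret
\[
\tO\Big(\sqrt{dT\ln N}+\sqrt d\,C^{\frac q{2+q}}\,T^{\frac{1+q}{2+q}}\Big)
\]
with probability at least $1-\delta$. Whenever $2\le(C^2T)^{q/(2+q)}\le T$, the dependence on $C$ and $T$ is optimal up to logarithms.
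\end{corollary}

The case $q=1$ is the corruption level of \citet{ye2023} with each pair counted once. Its price is of order $C^{1/3}T^{2/3}$.

\subsection{MDPs with General Function Approximation}

\begin{theorem}\label{thm:mdp}
Under Definition~\ref{def:mdp}, let $\Lambda=\ln N+(k+1)\iota$, $\alpha=\Lambda/\zeta$ and $\beta^2=20\Lambda$. With probability at least $1-\delta$, Algorithm~\ref{alg:mdp} satisfies
\[
\reg(T)=\cO\Big(H\sqrt{dT\big(\ln N+(Hk+1)\iota\big)}+dH(Hk+1)\zeta\ln T\Big).
\]
\end{theorem}

\textbf{Interpretation.} Corrupted transitions cost no more than corrupted rewards, up to powers of $H$. This holds although a corrupted pair may lead to states that no clean pair reaches. For a linear MDP with $k$ altered pairs per step and no transient corruption, the regret is $\tO(H\sqrt{d(d+Hk)T})$.

\begin{theorem}\label{thm:region}
In the setting of Section~\ref{sec:region}, with $\beta$ as in \eqref{eq:betaregion}, Algorithm~\ref{alg:region} satisfies with probability at least $1-\delta$
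\[
\sum_{t=1}^T\Big[V_\dagger^1(x_t^1)-\sum_{h=1}^Hr_t^h\Big]=\tO\Big(Hk\sqrt{dT\ln(NN_B)\ln M}\Big).
\]
For $H=1$ the bound improves to $\tO(\sqrt{dkT\ln(NJ)})$.
\end{theorem}

\textbf{Interpretation.} The algorithm needs $8kJ$ regressions and bonuses per step, in place of one. For linear MDPs, $B_D$ is determined by a Gram matrix, so $\ln N_B=\tO(d^2)$. The regret is then $\tO(Hk\sqrt{d^3T\ln M})$, however many observations the adversary controls.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $k\ge0$, $\zeta\ge0$ and $T\ge d(k+1)$. There is a linear class of dimension $d$, with eluder dimension at most $d$, on which every algorithm has
\[
\E\,\reg(T)\ge\max\Big\{\frac1{20}\sqrt{d(k+1)T},\ \ \frac18\big(T\wedge(d-1)(k+1)\lfloor\zeta\rfloor\big)\Big\}
\]
for some instance with one context, levels $k$ and $\zeta$, $\xi=0$ and $f_*\le f_b$.
\end{theorem}

Uncorrupted linear bandits have regret $\Omega(d\sqrt T)$ for $T\gtrsim d^2$ \citep{dani2008}. Together with Theorem~\ref{thm:bandit}, this shows that the minimax regret of linear contextual bandits with $\xi=0$ is
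\[
\tilde\Theta\Big(T\wedge\big(\sqrt{d(d+k)T}+d(k+1)\zeta\big)\Big).
\]
A bandit is an MDP with $H=1$, so Theorem~\ref{thm:mdp} is optimal in the same sense, up to powers of $H$.

Transient corruption can be tolerated under ordinary Bellman completeness and low Bellman eluder dimension \citep{wei2022}. Persistent corruption cannot.

\begin{theorem}\label{thm:complete}
For every $H\ge2$ there is a family of deterministic two-action MDPs with a common optimal Q-function $Q$, so that the class $\{Q\}$ is Bellman complete for all of them, with the following property. After the reward of one known pair is lowered, each MDP still has a policy of value $1$ that avoids this pair. Yet for $T\le2^{H-2}$, every algorithm has expected regret at least $T/2$ on some member of the family.
\end{theorem}

\subsection{Unknown Corruption Level}\label{sec:unknown}

An upper bound on $k$ suffices in all our theorems. Since $k$ does not grow with time, a growing guess eventually becomes valid. For example, consider bandits with only persistent corruption, fix $\gamma\in(0,1)$, and restart Algorithm~\ref{alg:bandit} on epochs of length $2^i$ with the guess $\lceil2^{\gamma i}\rceil$. The epochs with too small a guess have total length at most $2k^{1/\gamma}$. For every $k$, the regret is therefore $\tO(\sqrt{dT\ln N}+\sqrt d\,T^{(1+\gamma)/2}+k^{1/\gamma})$. Some loss is unavoidable: an algorithm with regret $\tO(\sqrt T)$ for $k=0$ has linear regret for some $k=\tO(\sqrt T)$ (Appendix~\ref{app:lower}).

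\section{Proof Sketch}

We outline the proof of Theorem~\ref{thm:mdp}. Complete proofs of all results are in the appendices.

\textbf{Step I: Optimism.} Trimming removes the corrupted pairs from the test, so $\cT_b^hV$ fits $V$ for every $V\in\cV^{h+1}$. Conversely, any $f$ that fits $V$ is close to $\cT_b^hV$ on the data outside $2k$ pairs. Naming states and pairs by the episode in which they first appear makes the union bound cost $\tO(k)$. With the validity of the local intervals, this gives $Q_t\ge Q_\circ$.

\textbf{Step II: The sum of errors.} Consider the clean visits whose error exceeds $\epsilon$, and ignore $\zeta$. The local interval allows each pair only $\tO(H/\epsilon^2)$ such visits. The trimmed pairs can therefore hide only $\tO(Hk/\epsilon^2)$ of them. An eluder argument bounds their total number by $\tO(d(\ln N+Hk)/\epsilon^2)$. This is why $k$ is added to $\ln N$.

\textbf{Step III: Stale targets.} The usual analysis of Q-learning bounds the cost of old targets by $1/H$ times the total excess of $V_t$ over $V_*$. Here $V_t$ need not dominate $V_*$, and its excess over $V_\circ$ need not vanish. We use a reference function chosen in hindsight, which equals the algorithm's \emph{final} estimate at corrupted pairs and obeys the Bellman equation elsewhere. It lies in $\cV^h$, so Step I applies to it. Clipping from below shows that the total excess over this reference is small.

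\section{Conclusions}

We determined the minimax price of persistent corruption for contextual bandits and, up to powers of the horizon, for MDPs. Up to logarithms, $k$ corrupted pairs add $k$ to the log-covering number and multiply the price of transient corruption by $k+1$. Three questions remain open. Our dependence on $H$ is not matched by a lower bound. The MDP algorithm with the optimal dependence on $k$ is not computationally efficient. For corrupted regions and $H>1$, the dependence on $k$ lies between $\sqrt k$ and $k$.

\begin{thebibliography}{99}\small
\bibitem[Amortila et al.(2024)]{amortila2024} P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. \emph{COLT}, 2024.
\bibitem[Auer et al.(2002)]{auer2002} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
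\bibitem[Bogunovic et al.(2021)]{bogunovic2021} I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. \emph{AISTATS}, 2021.
\bibitem[Charikar et al.(2002)]{charikar2002} M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem[Chen and Rakhlin(2025)]{chen2025} F. Chen, A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
\bibitem[Chen et al.(2023)]{chen2023} Y. Chen, X. Zhang, K. Zhang, M. Wang, X. Zhu. Byzantine-robust online and offline distributed reinforcement learning. \emph{AISTATS}, 2023.
\bibitem[Dani et al.(2008)]{dani2008} V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem[Di and Gu(2026)]{di2026} Q. Di, Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
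\bibitem[Foster et al.(2020)]{foster2020} D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem[Ghosh et al.(2017)]{ghosh2017} A. Ghosh, S. R. Chowdhury, A. Gopalan. Misspecified linear bandits. \emph{AAAI}, 2017.
\bibitem[He et al.(2022)]{he2022} J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
\bibitem[Jiang(2018)]{jiang2018} N. Jiang. PAC reinforcement learning with an imperfect model. \emph{AAAI}, 2018.
\bibitem[Jin et al.(2018)]{jin2018} C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
\bibitem[Jin et al.(2020)]{jin2020} C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Jin et al.(2021)]{jin2021} C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
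\bibitem[Lattimore et al.(2020)]{lattimore2020} T. Lattimore, C. Szepesv\'ari, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Levine and Feizi(2021)]{levine2021} A. Levine, S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. \emph{ICLR}, 2021.
\bibitem[Liu et al.(2024)]{liu2024} H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. \emph{NeurIPS}, 2024.
\bibitem[Lugosi and Mendelson(2020)]{lugosi2020} G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.}, 22, 2020.
\bibitem[Lykouris et al.(2018)]{lykouris2018} T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. \emph{STOC}, 2018.
\bibitem[Pacchiano et al.(2020)]{pacchiano2020} A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
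\bibitem[Russo and Van Roy(2013)]{russo2013} D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Vemula et al.(2021)]{vemula2021} A. Vemula, J. A. Bagnell, M. Likhachev. CMAX++: Leveraging experience in planning and execution using inaccurate models. \emph{AAAI}, 2021.
\bibitem[Wang et al.(2020)]{wang2020} R. Wang, R. Salakhutdinov, L. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. \emph{NeurIPS}, 2020.
\bibitem[Wei et al.(2022)]{wei2022} C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. \emph{ALT}, 2022.
\bibitem[Ye et al.(2023)]{ye2023} C. Ye, W. Xiong, Q. Gu, T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. \emph{ICML}, 2023. arXiv:2212.05949.
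\bibitem[Ye et al.(2024)]{ye2024} C. Ye, J. He, Q. Gu, T. Zhang. Towards robust model-based reinforcement learning against adversarial corruption. \emph{ICML}, 2024.
\bibitem[Zhang et al.(2020)]{zhang2020} Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.
\bibitem[Zhang et al.(2021)]{zhang2021} Z. Zhang, J. Yang, X. Ji, S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\textbf{Corruption and misspecification.} Recent work has found sharp dependence on a per-observation budget for stochastic and adversarial linear bandits \citep{liu2024,di2026}, and has extended uncertainty weighting to model-based learning \citep{ye2024}. \citet{chen2025} treat general decision problems in which each observation is contaminated with a fixed probability. Misspecification is usually measured in the supremum norm \citep{lattimore2020,amortila2024} or by an average over rounds \citep{foster2020}. None of these measures need be small when one pair is wrong by a constant. \citet{chen2023} allow unlimited corruption from some agents in a tabular MDP, where the honest agents can sample the same pairs. In our problem there is no honest sample of a corrupted pair.

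\textbf{Sources of the techniques.} Testing a function jointly with its target follows GOLF \citep{jin2021}. Clipped test functions come from \citet{zhang2021} and were used against corruption by \citet{wei2022}. Robust pairwise comparisons appear in the tournaments of \citet{lugosi2020}. Frozen targets and the factor $1+1/H$ come from tabular Q-learning \citep{jin2018,zhang2020}. Hashing followed by a median is the idea of \citet{charikar2002}, and \citet{levine2021} use hashing and voting against poisoning. The audit resembles the tests of \citet{pacchiano2020}. Lemma~\ref{lem:eluder} is the counting argument of \citet{russo2013} with truncated squares, and grouping samples of similar weight follows \citet{ye2023}. The transient part of Theorem~\ref{thm:lower} adapts the attack of \citet{bogunovic2021}.

\section{Proof for Contextual Bandits}

Write $r_t=f_*(z_t)+c_t+\epsilon_t$ and $e_t=w_t\wedge b_t$. The weight $\omega_t$ is determined before $r_t$ is drawn. By \eqref{eq:weight},
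\begin{equation}\label{eq:wfacts}
\omega_t\le1,\qquad \omega_tw_t\le b_t\wedge\alpha,\qquad \omega_tw_t^2\le\rho(b_t).
\end{equation}

\subsection{Step I: Concentration}

With probability at least $1-\delta$, for all $t\le T$, $z\in\cZ$ and $f\in\cF$,
\begin{align}
|\bar r_t(z)-f_*(z)|&\le b_t(z),\label{eq:B1}\\
2\sum_{s<t}\omega_s(f-f_b)(z_s)\,\epsilon_s&\le\frac12\sum_{s<t}\omega_s(f-f_b)^2(z_s)+\ln N+\iota+3.\label{eq:B2}
\end{align}
For \eqref{eq:B1}, apply Lemma~\ref{lem:mart}(b) with $u=\iota$ to the first $n$ visits of the $j$th distinct pair played, for all $j,n\le T$. The terms $c_s$ move the average by at most $\zeta/n$. For \eqref{eq:B2}, apply Lemma~\ref{lem:mart}(a) with $\kappa=1$, $\lambda=2$ and $u=\ln N+\iota$ to each element of a $1/T$-cover. Passing from the cover to $f$ changes the left side by at most $2$ and the right side by at most $1$. The total failure probability is at most $(2T^2+1)e^{-\iota}\le\delta$. We work on this event.

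\subsection{Step II: Confidence Radius}

We show by induction that $f_b\in\cF_t$. Suppose that $f_b\in\cF_{t-1}$, and put $\Delta=\hat f_t-f_b$ and $\Sigma=\sum_{s<t}\omega_s\Delta(z_s)^2$. Both functions lie in $\cF_s$ for every $s<t$, so $|\Delta(z_s)|\le w_s$. If $\omega_s>0$, then \eqref{eq:weight} and \eqref{eq:B1} give
\[
|f_*(z_s)-f_b(z_s)|\le\xi+\one\{z_s\in K\}(w_s+2b_s).
\]
By \eqref{eq:wfacts}, $\omega_sw_s(w_s+2b_s)\le3\rho(b_s)$ and $\omega_s|\Delta(z_s)|\le\alpha$. Also $2|\Delta|\xi\le\Delta^2/4+4\xi^2$. Since the loss of $\hat f_t$ is at most that of $f_b$, these facts and \eqref{eq:B2} give
\[
\Sigma\le2\sum_{s<t}\omega_s\Delta(z_s)(r_s-f_b(z_s))
\le\frac34\Sigma+\ln N+\iota+3+4T\xi^2+2\alpha\zeta+6\sum_{s<t:\,z_s\in K}\rho(b_s).
\]
After $n\ge1$ visits, the radius $b$ is at most $2\sqrt{\iota/n}$ or at most $2\zeta/n$, so $\rho(b)\le(4\iota+2\alpha\zeta)/n$. Each pair therefore contributes at most $1+(4\iota+2\alpha\zeta)(1+\ln T)\le(5\iota+2\alpha\zeta)\iota$ to the last sum. Using $(k+1)\alpha\zeta=\Lambda$, we get $\Sigma\le4(30+12)\Lambda\iota\le\beta^2$. Hence $f_b\in\cF_t$.

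\subsection{Step III: Bound the Sum of Widths}

By Step II and \eqref{eq:B1}, the index maximized by the algorithm dominates $f_*\wedge f_b$. The regret in round $t$ is thus at most $2b_t$. If $z_t$ is clean, it is also at most $w_t+\xi$, and so at most $2e_t+\xi$. Summing $2b_t$ over the visits to each corrupted pair and using Cauchy--Schwarz gives
\begin{equation}\label{eq:bsplit}
\reg(T)\le2k+4\sqrt{kT\iota}+2k\zeta\iota+\xi T+2\sum_{t:\,z_t\notin K}e_t .
\end{equation}
At a clean pair, $|\bar r_t(z_t)-f_b(z_t)|\le b_t+\xi$. The interval condition in \eqref{eq:weight} then holds, so $\omega_tw_t^2=\rho(e_t)$.

We next bound $G=\sum_t\omega_tw_t^2$. Rounds with $w_t\le2/T$ or $\omega_t\le2/T$ contribute at most $2$. Divide the others into at most $(\log_2T)^2$ groups, on which $w_t\in(\epsilon,2\epsilon]$ and $\omega_t\in(\omega,2\omega]$ for powers of two $\epsilon,\omega\in[1/T,1/2]$. Let $I$ be one group. For $t\in I$ there are $f,g\in\cF_t$ with $|f(z_t)-g(z_t)|>\epsilon$. By \eqref{eq:wls} they satisfy $\sum_{s\in I,s<t}(f-g)^2(z_s)\le4\beta^2/\omega$. Lemma~\ref{lem:eluder} gives $|I|\le d(4\beta^2/(\omega\epsilon^2)+1)$, so the group contributes at most $8\omega\epsilon^2|I|\le d(32\beta^2+1)$. Thus $G=\cO(d\Lambda\iota^3)$.

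Finally, $e\le\sqrt{\rho(e)}+\rho(e)/\alpha$ for $e\ge0$. The last sum in \eqref{eq:bsplit} is therefore at most $\sqrt{TG}+G/\alpha$. This proves Theorem~\ref{thm:bandit}.\qed

\medskip
For the upper bound in Corollary~\ref{cor:lq}, take $k=\lceil(C^2T)^{q/(2+q)}\rceil$ and $\xi=Ck^{-1/q}$. At most $k$ pairs have error above $\xi$, and $T\xi^2\le k$. Now apply Theorem~\ref{thm:bandit}.

\section{Proof for the MDP Case}

We may assume that $\Lambda\le T$, since otherwise the bound is trivial. By \eqref{eq:update}, $Q_t^h$ and $V_t^h$ take values in $[0,1]$ and are nonincreasing in $t$. When $h$ is fixed we drop it from the samples and write $x_s'=x_s^{h+1}$. A quantity is \emph{predictable} if it is determined just before $(r_s,x'_s)$ is drawn, and $\Pb_s,\E_s$ denote conditioning on that moment. Put
\[
\eta_s(V)=r_s+V(x'_s)-\cT^hV(z_s),\qquad \epsilon_s(V)=r_s+V(x'_s)-\E_s[r_s+V(x'_s)].
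\]
Both are defined for each fixed $V$, and $|\eta_s(V)-\epsilon_s(V)|\le\zeta_s^h$.

\subsection{Step I: Concentration and Optimism}

The first two lemmas let us take a union bound over $\cV^{h+1}$ without counting states.

\begin{lemma}\label{lem:unseen}
Let $\mu_x=\sum_{s\le T}\Pb_s(x'_s=x)\,\one\{x\notin\{x'_1,\dots,x'_{s-1}\}\}$. With probability at least $1-Te^{-\iota}$, we have $\mu_x\le3+\iota$ for all $x\in\cX$.
\end{lemma}
\begin{proof}
$\E\mu_x$ is the probability that $x$ appears, so $\sum_x\E\mu_x\le T$. Let $\tau$ be the first index at which the partial sums of $\mu_x$ reach $1$. Since $(1-p)e^p\le1$, the process
\[
\one\{x\notin\{x'_1,\dots,x'_s\}\}\exp\Big(\sum_{\tau<i\le s}\Pb_i(x'_i=x)\Big),\qquad s\ge\tau,
\]
is a supermartingale whose initial value is at most $1$. The terms of $\mu_x$ up to $\tau$ contribute at most $2$, and its last nonzero term contributes at most $1$. So if $\mu_x>3+\iota$, the process exceeds $e^\iota$. The inequalities of Ville and Markov give $\Pb(\mu_x>3+\iota)\le e^{-\iota}\Pb(\mu_x\ge1)\le e^{-\iota}\E\mu_x$. Sum over $x$.
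\end{proof}

\begin{lemma}\label{lem:uniform}
Let $a_s\in[-2,2]$ be predictable and let $u>0$. Outside the failure event of Lemma~\ref{lem:unseen} and an event of probability $2e^{-u}$, for all $t\le T$ and $V\in\cV^{h+1}$,
\[
\Big|\sum_{s\le t}a_s\eta_s(V)\Big|\le\frac14\sum_{s\le t}a_s^2+\sum_{s\le t}|a_s|\zeta_s^h+2u+7\Lambda .
\]
\end{lemma}
\begin{proof}
For $h=H$ only $V=0$ occurs, and Lemma~\ref{lem:mart}(a) suffices. Let $h<H$. A \emph{code} consists of an element $\tilde f$ of a $1/T$-cover of $\cF^{h+1}$ and at most $k$ pairs $(i,v)\in[T]\times\{1/T,2/T,\dots,1\}$. There are at most $N(T^2+1)^k\le e^\Lambda$ codes. A code defines predictable functions $\tilde V_s$ as follows. Set $\tilde V_s(x'_i)=v$ for each of its pairs with $i<s$, resolving conflicts by a fixed rule. Set $\tilde V_s=1\wedge\max_a\tilde f(\cdot,a)$ elsewhere. By Lemma~\ref{lem:mart}(a) with $\kappa=2$ and $\lambda=1/2$, with probability at least $1-2e^{-u}$, all codes and all $t$ satisfy
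\[
\Big|\sum_{s\le t}a_s\epsilon_s(\tilde V_s)\Big|\le\frac14\sum_{s\le t}a_s^2+2(u+\Lambda).
\]

Let $V\in\cV^{h+1}$ come from $f$, with exceptional set $X$ of at most $k$ states. Choose $\tilde f$ within $1/T$ of $f$. For each $x\in X$ that ever appears, record the episode of its first appearance and a rounding of $V(x)$. Then $|V-\tilde V_s|\le1/T$ except on the set $X_s$ of states of $X$ not seen before episode $s$. Hence
\[
\sum_{s\le T}|\epsilon_s(V)-\epsilon_s(\tilde V_s)|\le2+\sum_{s\le T}\sum_{x\in X_s}\big(\one\{x'_s=x\}+\Pb_s(x'_s=x)\big)\le2+k(4+\iota).
\]
Twice this quantity is at most $5\Lambda$. Replacing $\epsilon_s$ by $\eta_s$ costs $\sum_s|a_s|\zeta_s^h$.
\end{proof}

Let $\tau_t^h(z)$ be the first episode in the window that defines $\bar y_t^h(z)$, with $\tau_t^h(z)=t$ if the window is empty.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for all $h$ and all $t\le T$.
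\begin{enumerate}
\item[(a)] For $f,g\in\cF^h$, $V\in\cV^{h+1}$ and $|S|\le k$, with both sums over $\{s<t:z_s\notin S\cup K^h\}$,
\[
\Big|\sum\psi_{f,g}(z_s)\eta_s(V)\Big|\le\frac14\sum\psi_{f,g}(z_s)^2+\beta^2 .
\]
\item[(b)] The sums $\sum_{s\le T}\eta_s(V_s^{h+1})$, $\sum_{s\le T}\eta_s(V_{\pi_s}^{h+1})$, and $\sum_{s\le T}\eta_s(V)$ for every $V\in\cV^{h+1}$, are at most $R_0=10\sqrt{T\Lambda}+\zeta$ in absolute value.
\item[(c)] For every $z$, with $\tau=\tau_t^h(z)$,
\[
\cT^hV_t^{h+1}(z)-b_t^h(z)\le\bar y_t^h(z)\le\cT^hV_\tau^{h+1}(z)+b_t^h(z).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Name each visited pair in $S$ by the episode of its first visit. For fixed names, $\one\{z_s\notin S\cup K^h\}$ is predictable. Take $a_s$ to be this indicator times $\psi_{\tilde f,\tilde g}(z_s)$, with $\tilde f,\tilde g$ in a $1/T$-cover. There are at most $N^2(T+1)^k\le e^{2\Lambda}$ such sequences. Apply Lemma~\ref{lem:uniform} to each, with $u=2\Lambda+\iota\le3\Lambda$. We have $\sum|a_s|\zeta_s^h\le\alpha\zeta=\Lambda$, and passing from the cover to $f,g$ costs at most $6$. The additive terms total at most $14\Lambda+6\le\beta^2$.

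(b) The first two sums involve predictable functions, so Lemma~\ref{lem:mart}(b) bounds them by $\sqrt{2T\iota}+\zeta$. For the third, use Lemma~\ref{lem:uniform} with $a_s=\sqrt{\Lambda/T}$ and $u=\iota$.

(c) Apply Lemma~\ref{lem:mart}(b) to the window that ends at the $n$th visit of the $j$th distinct pair, for all $j,n\le T$. It shows that $\bar y_t^h(z)$ is within $b_t^h(z)$ of the average of $\cT^hV_s^{h+1}(z)$ over the window. Then use the monotonicity of $V_s^{h+1}$ in $s$.

The total failure probability is at most $H(T+8+2T^2)e^{-\iota}\le\delta$.
\end{proof}

We work on this event from now on.

\begin{lemma}\label{lem:fit}
Let $V\in\cV^{h+1}$ and $t\le T$. Then $\cT_b^hV$ fits $V$ at episode $t$. If $f$ fits $V$ at episode $t$, there is a set $S$ of at most $k$ pairs such that
\[
\sum_{s<t:\ z_s\notin S\cup K^h}\rho\big((f-\cT_b^hV)(z_s)\big)\le8\beta^2 .
\]
\end{lemma}
\begin{proof}
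Write $\psi_s=\psi_{f,g}(z_s)$ and $\rho_s=\rho((f-g)(z_s))$. Then $\rho_s=\psi_s\,(f-g)(z_s)\ge\psi_s^2$.

If $f=\cT_b^hV$, then $\ell_s^h=-\rho_s/2-\psi_s\eta_s(V)$ at clean pairs. Take $S=K^h$ in \eqref{eq:test}. By Lemma~\ref{lem:event}(a), the sum is at most $\beta^2$ for every $g$ and $S'$.

If $g=\cT_b^hV$, then $\ell_s^h=\rho_s/2-\psi_s\eta_s(V)$ at clean pairs. Let $S$ attain the minimum in \eqref{eq:test}, and take $S'=K^h$. Lemma~\ref{lem:event}(a) gives $\frac12\sum\rho_s-\frac14\sum\rho_s-\beta^2\le\beta^2$.
\end{proof}

Define the reference function, which depends on the whole run, by
\[
Q_\rf^h=\begin{cases}Q_T^h&\text{on }K^h,\\ 1\wedge\cT^hV_\rf^{h+1}&\text{elsewhere,}\end{cases}\qquad V_\rf^h(x)=\max_aQ_\rf^h(x,a).
\]
At most $k$ states have a corrupted pair at step $h$. Hence $V_\rf^h$ and $V_\circ^h$ both belong to $\cV^h$.

\begin{lemma}\label{lem:optimism}
For all $h$ and $t\le T$, we have $Q_t^h\ge Q_\circ^h$ and $Q_t^h\ge Q_\rf^h$.
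\end{lemma}
\begin{proof}
Suppose that $V\in\cV^{h+1}$ and $V\le V_T^{h+1}$. For every $t\le T$, Lemma~\ref{lem:fit} gives $U_t^h\ge\cT_b^hV$, and Lemma~\ref{lem:event}(c) gives $\bar y_t^h+b_t^h\ge\cT^hV$. Since $\clip(u;l,r)\ge u\wedge r$, it follows that
\[
Q_T^h\ge1\wedge\cT^hV\wedge\cT_b^hV .
\]
Apply this by backward induction on $h$, with $V=V_\circ^{h+1}$ and with $V=V_\rf^{h+1}$. Finally, $Q_t^h\ge Q_T^h$.
\end{proof}

\subsection{Step II: Bound the Sum of Errors}

Fix $h$. Write $\tau(t)=\tau_t^h(z_t)$, $b_t=b_t^h(z_t)$ and $w_t=0\vee(U_t^h-\cT^hV_t^{h+1})(z_t)$. Define
\[
e_t=1\wedge w_t\wedge2b_t\quad\text{if }z_t\notin K^h,\qquad e_t=1\wedge4b_t\quad\text{if }z_t\in K^h .
\]

\begin{lemma}\label{lem:onestep}
For every $t\le T$,
\begin{align}
Q_t^h(z_t)&\le\cT^hV_{\tau(t)}^{h+1}(z_t)+e_t,\label{eq:one1}\\
(Q_t^h-Q_\rf^h)(z_t)&\le P^h\big(V_{\tau(t)}^{h+1}-V_\rf^{h+1}\big)(z_t)+e_t.\label{eq:one2}
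\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:update}, $Q_t^h(z_t)$ is at most each of $1$, $\bar y_t^h(z_t)+b_t$ and $U_t^h(z_t)\vee(\bar y_t^h(z_t)-b_t)$. By Lemma~\ref{lem:event}(c) and monotonicity, these exceed $\cT^hV_{\tau(t)}^{h+1}(z_t)$ by at most $1$, $2b_t$ and $w_t$, respectively. This proves \eqref{eq:one1}.

The first term on the right of \eqref{eq:one2} is nonnegative by Lemma~\ref{lem:optimism}. At a clean pair, either $Q_\rf^h(z_t)=1$ and the left side is at most $0$, or \eqref{eq:one2} is \eqref{eq:one1}.

At a corrupted pair the left side is at most $1$, so we may assume that $4b_t<1$. The radius at $z_t$ is nonincreasing in time. For $t<t'\le T$, the clipped value in \eqref{eq:update} at $z_t$ is therefore at least
\[
(\bar y_{t'}^h-b_{t'}^h)(z_t)\ge\cT^hV_{t'}^{h+1}(z_t)-2b_t\ge\cT^hV_\rf^{h+1}(z_t)-2b_t .
\]
Thus $Q_\rf^h(z_t)=Q_T^h(z_t)\ge Q_t^h(z_t)\wedge\big(\cT^hV_\rf^{h+1}(z_t)-2b_t\big)$. Combine this with $Q_t^h(z_t)\le\cT^hV_{\tau(t)}^{h+1}(z_t)+2b_t$.
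\end{proof}

\begin{lemma}\label{lem:sum}
For each $h$, we have $\sum_te_t\le R_1$, where $R_1=\cO\big(\sqrt{dT(\Lambda+Hk\iota)}+d(Hk+1)\zeta\ln T\big)$.
\end{lemma}
\begin{proof}
Fix $\epsilon\in[1/T,1]$. If $e_t>\epsilon$, then $4b_t>\epsilon$, so the window has length at most $128\iota/\epsilon^2+8\zeta/\epsilon$. Each pair therefore has at most
\[
n(\epsilon)=(H+1)\big(1+128\iota/\epsilon^2+8\zeta/\epsilon\big)
\]
visits with $e_t>\epsilon$. The corrupted pairs have at most $k\,n(\epsilon)$ such visits in total.

Let $I$ be the set of episodes with $z_t$ clean and $e_t>\epsilon$. For $t\in I$ we have $w_t>\epsilon$. So some $f$ fits some $V\in\cV^{h+1}$ with $V\le V_t^{h+1}$, and with $g=\cT_b^hV$,
\[
f(z_t)>\cT^hV_t^{h+1}(z_t)+\epsilon\ge g(z_t)+\epsilon .
\]
Take $S$ from Lemma~\ref{lem:fit}. At most $k\,n(\epsilon)$ episodes of $I$ visit $S$, and none visits $K^h$. Since $u^2\wedge\epsilon^2\le(1+\epsilon/\alpha)\rho(u)$ for all $u$,
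\[
\sum_{s\in I,\,s<t}\big((f-g)^2(z_s)\wedge\epsilon^2\big)\le8\beta^2(1+\epsilon/\alpha)+k\,n(\epsilon)\,\epsilon^2 .
\]
Lemma~\ref{lem:eluder} gives $|I|\le d\big(160\Lambda/\epsilon^2+160\zeta/\epsilon+k\,n(\epsilon)+1\big)$. Altogether,
\[
\#\{t:e_t>\epsilon\}\le T\wedge\cO\Big(\frac{d(\Lambda+Hk\iota)}{\epsilon^2}+\frac{d(Hk+1)\zeta}{\epsilon}\Big).
\]
Integrate over $\epsilon\in[1/T,1]$, using $\int_0^\infty(T\wedge a\epsilon^{-2})\,d\epsilon=2\sqrt{aT}$. The range $\epsilon<1/T$ contributes at most $1$.
\end{proof}

\subsection{Step III: The Cost of Stale Targets}

Let $\Phi^h=\sum_tP^h(V_t^{h+1}-V_\rf^{h+1})(z_t^h)$. We first show that
\begin{equation}\label{eq:delay}
\sum_tP^h\big(V_{\tau(t)}^{h+1}-V_\rf^{h+1}\big)(z_t^h)\le(1+1/H)\,\Phi^h .
\end{equation}
Let a pair $z$ be visited in episodes $t_1<\dots<t_n$, and put $\phi(i)=P^h(V_{t_i}^{h+1}-V_\rf^{h+1})(z)$. This sequence is nonnegative and nonincreasing. We have $\tau(t_i)=t_{j(i)}$, where
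\[
j(i)=i-\Big\lfloor\frac{i-1}{H+1}\Big\rfloor\ge\frac{Hi}{H+1}.
\]
For $v\ge0$, the set $\{i:\phi(i)>v\}$ is an initial segment, of length $l$ say. So $\{i:\phi(j(i))>v\}=\{i:j(i)\le l\}$ has at most $(1+1/H)l$ elements. Integrating over $v$ and summing over $z$ proves \eqref{eq:delay}.

Let $R=R_0+R_1$ and $E^h=\sum_t(V_t^h-V_\rf^h)(x_t^h)$. Since the policy is greedy, $(V_t^h-V_\rf^h)(x_t^h)\le(Q_t^h-Q_\rf^h)(z_t^h)$. By \eqref{eq:one2}, \eqref{eq:delay} and Lemma~\ref{lem:sum}, we get $E^h\le(1+1/H)\Phi^h+R_1$. By Lemma~\ref{lem:event}(b),
\[
\Phi^h=E^{h+1}-\sum_t\eta_t(V_t^{h+1})+\sum_t\eta_t(V_\rf^{h+1})\le E^{h+1}+2R_0 .
\]
Thus $\Phi^h\le(1+1/H)\Phi^{h+1}+2R$ for $h<H$, and $\Phi^H=0$. It follows that $\Phi^h\le6HR$ for all $h$.

Now \eqref{eq:one1}, \eqref{eq:delay} and Lemma~\ref{lem:event}(b) give
\[
\sum_tV_t^h(x_t^h)\le\sum_t\cT^hV_t^{h+1}(z_t^h)+\frac{\Phi^h}H+R_1\le\sum_t\big[r_t^h+V_t^{h+1}(x_t^{h+1})\big]+7R .
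\]
Also $V_{\pi_t}^h(x_t^h)=\cT^hV_{\pi_t}^{h+1}(z_t^h)$, so
\[
\sum_tV_{\pi_t}^h(x_t^h)\ge\sum_t\big[r_t^h+V_{\pi_t}^{h+1}(x_t^{h+1})\big]-R .
\]
Subtract, sum over $h$, and use $V_\circ^1\le V_t^1$. This gives $\reg(T)\le8HR$ and proves Theorem~\ref{thm:mdp}.\qed

\section{Proof for Corrupted Regions}

Let $\Gamma=8kJ\ln(NN_B)+k$ if $H>1$, and $\Gamma=0$ if $H=1$. Set
\begin{equation}\label{eq:betaregion}
u=2\ln N+\Gamma+\ln(8kJ)+\iota,\qquad \beta^2=8u+57 .
\end{equation}
We prove the bound $\cO(H\beta\sqrt{dkT\iota})$, which implies Theorem~\ref{thm:region}. We may assume that $\beta\le T$.

\textbf{Step I: Concentration.} Fix $h$, and call a bucket clean if it contains no corrupted region. Under each map, a clean region lies in a clean bucket with probability at least $7/8$. By Hoeffding's inequality, except with probability $Me^{-J/32}\le e^{-\iota}$, every clean region lies in a clean bucket for more than $3J/4$ maps. We condition on the maps.

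Consider all functions $V$ of the form that the algorithm computes at step $h+1$, with arbitrary members of $\cF^{h+1}$, arbitrary bonuses $B_D$, and only corrupted regions banned. Medians and maxima are $1$-Lipschitz in the supremum norm. These functions therefore have a $2/T$-cover of size $e^\Gamma$. Apply Lemma~\ref{lem:mart}(a), with $\kappa=2$ and $\lambda=1/2$, over all clean buckets and over covers for $f$, $g$ and $V$. Except with probability $e^{-\iota}$, the data $D$ of every clean bucket satisfy at all times
\[
\sum_{s\in D}(f-g)(z_s)\,\epsilon_s(V)\le\frac14\sum_{s\in D}(f-g)^2(z_s)+2u+14
\]
for all $f,g\in\cF^h$ and all such $V$. The constant $14$ pays for the covers. Let $f$ be the least-squares fit for the target $V$, and let $g=\cT_b^hV$. Then $\sum_D(f-g)^2$ is at most twice the left side, and so at most $8u+56$. By the definition of $B_D$,
\begin{equation}\label{eq:cleanbucket}
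|f(z)-\cT_b^hV(z)|\le\beta B_D(z)\qquad\text{for all }z .
\end{equation}
By Lemma~\ref{lem:mart}(b), we may also assume that $-\sum\epsilon_s(V_s^{h+1})$ is at most $\sqrt{2n\iota}$ over the first $n$ visits to any clean region, and at most $\sqrt{2T\iota}$ over all clean visits. As before, regions are indexed in order of first visit. The total failure probability is at most $H(4+2T^2)e^{-\iota}\le\delta$.

\textbf{Step II: No clean region is banned.} Suppose that none has been banned before episode $t$. Then \eqref{eq:cleanbucket} applies with $V=V_t^{h+1}$. We claim that every clean $z$ satisfies
\begin{equation}\label{eq:sandwich}
1\wedge\cT^hV_t^{h+1}(z)\le Q_t^h(z)\le\cT^hV_t^{h+1}(z)+W_t^h(z).
\end{equation}
More than $3J/4$ of the terms in the median exceed $\cT^hV_t^{h+1}(z)$ by an amount in $[0,2\beta B_{D_j(z)}(z)]$. This gives the lower bound. For the upper bound we may assume that $W_t^h(z)<1$. By Markov's inequality, at most $J/4$ indices then have $2\beta B_{D_j(z)}(z)>W_t^h(z)$. So more than half of the terms obey the upper bound, and the median does too.

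By \eqref{eq:sandwich}, each increment of the debt of a clean region is at most $-\epsilon_s(V_s^{h+1})$. Its debt stays at most $\sqrt{2n\iota}$, which completes the induction on $t$. Since $Q_\dagger^h=0$ on $K^h$, backward induction with \eqref{eq:sandwich} gives $Q_t^h\ge Q_\dagger^h$.

\textbf{Step III: The regret.} By optimism and telescoping, the regret is at most $\sum_{t,h}W_t^h(z_t^h)$ plus the sum of all final debts. Fix $h$. The clean debts total at most $\sqrt{2T\iota}$. An increment is at most $1$, and it is at most $0$ after a ban. A corrupted region visited $n\ge1$ times thus has debt at most $\sqrt{2n\iota}+1$, whatever the adversary does. These debts total $\cO(\sqrt{kT\iota})$.

It remains to sum the bonuses. Fix a map $j$, a bucket and $\theta\in[2/T,1]$. If $B_D(z_t)>\theta$, there are $f,g\in\cF^h$ and a power of two $\epsilon\in[1/T,1]$ with $|f-g|(z_t)\in(\epsilon,2\epsilon]$ and $\sum_{s\in D}(f-g)^2(z_s)\le4\epsilon^2/\theta^2$. By Lemma~\ref{lem:eluder}, this occurs at most $5d/\theta^2$ times for each $\epsilon$. Summing over $\epsilon$ and over the $8k$ buckets gives $\cO(dk\iota/\theta^2)$ episodes. Integrating over $\theta$ yields
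\[
\sum_t\big(1\wedge B_{D_j(z_t)}(z_t)\big)=\cO(\sqrt{dkT\iota}).
\]
Since $\beta\ge1$, averaging over $j$ gives $\sum_tW_t^h(z_t^h)=\cO(\beta\sqrt{dkT\iota})$.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

We use the following fact from the proof of Theorem 5.1 of \citet{auer2002}. Let $2\le n\le T$ and $\Delta=\frac14\sqrt{n/T}$. Among $n$ Bernoulli arms, suppose that one has mean $\frac12+\Delta$ and the others have mean $\frac12$. Then every algorithm has expected regret at least $\sqrt{nT}/20$ for some choice of the better arm.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The actions are $(i,j)\in[d]\times[k+1]$, and $\cF=\{(i,j)\mapsto\theta_i:\theta\in[0,1]^d\}$. No action is independent of a sequence that contains an action from its row. So the eluder dimension is at most $d$.

For the first bound, let $f_*$ be one of the instances above, with $n=d(k+1)$. Let $f_b$ equal $\frac12+\Delta$ on the row of the better arm and $\frac12$ elsewhere. Then $f_*\le f_b$, and they differ at $k$ actions. The quoted fact applies.

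For the second bound, let rewards be deterministic. In the null instance, row $d$ pays $\frac12$, the other $n=(d-1)(k+1)$ actions pay $0$, and nothing is corrupted. Let $m=T\wedge n\lfloor\zeta\rfloor$. If these $n$ actions receive at least $m/4$ pulls in expectation, the regret is at least $m/8$. Otherwise, by Markov's inequality, one of them, $z^*$, is pulled at most $(T\wedge\lfloor\zeta\rfloor)/2$ times with probability at least $1/2$.

Now set $f_*(z^*)=1$, and set $f_b=1$ on the row of $z^*$. Let the adversary report $0$ on the first $\lfloor\zeta\rfloor$ pulls of $z^*$. This instance has levels $k$ and $\zeta$. On the event above, the run is the same as in the null instance, and at least $T/2$ rounds have regret at least $1/2$. The expected regret is at least $T/8$.
\end{proof}

\textbf{Optimality in Corollary~\ref{cor:lq}.} Use a single row of $n=\lfloor(C^2T)^{q/(2+q)}\rfloor$ actions in the first construction. Then $\sum_z|f_*(z)-f_b(z)|^q\le n\Delta^q\le C^q$. The regret is at least $\sqrt{nT}/20=\Omega(C^{q/(2+q)}T^{(1+q)/(2+q)})$.

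\textbf{The claim in Section~\ref{sec:unknown}.} Use the null instance with $d=2$ and $n$ actions per row. Suppose that an algorithm has expected regret at most $R$ there, and that $n\ge4R$. Then some action in the first row is never pulled, with probability at least $1/2$. Giving that action reward $1$ yields an instance with $k=n-1$, no transient corruption, and expected regret at least $T/4$.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\cA=\{0,1\}$. At steps $h<H$, the state is the sequence of actions taken so far and the reward is $0$. At step $H$ there are two states, $x$ and $x'$. One hidden sequence in $\{0,1\}^{H-1}$ leads to $x'$, and all others lead to $x$. At both states, action $a$ pays $a$. For every hidden sequence, the optimal Q-function is $1$ at steps $h<H$ and $a$ at step $H$.

Now lower the reward of $(x,1)$ to $0$. The hidden sequence followed by action $1$ has value $1$, and every policy that misses this sequence has value $0$. Until the sequence is played, the observations do not depend on it. If it is uniformly random, it is played within $T\le2^{H-2}$ episodes with probability at most $1/2$.
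\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:mart}
Let $\epsilon_s$ be martingale differences, each conditionally supported in an interval of length $\kappa$. Let $a_s$ be bounded and predictable, and let $u,\lambda>0$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-u}$, for all $t$, $\ \sum_{s\le t}a_s\epsilon_s\le\frac{\lambda\kappa^2}8\sum_{s\le t}a_s^2+\frac u\lambda$.
\item[(b)] If $a_s\in\{0,1\}$ and $\sum_sa_s\le m$ for a constant $m\ge1$, then $|\sum_sa_s\epsilon_s|\le\kappa\sqrt{mu/2}$ with probability at least $1-2e^{-u}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp\big(\lambda\sum_{s\le t}a_s\epsilon_s-\frac{\lambda^2\kappa^2}8\sum_{s\le t}a_s^2\big)$ is a supermartingale. Ville's inequality gives (a). For (b), apply (a) to both signs with $\lambda=\sqrt{8u/m}/\kappa$.
\end{proof}

\begin{lemma}\label{lem:eluder}
Let $\epsilon\ge1/T$, $I\subset[T]$ and $\dim_E(\cF,1/T)\le d$. Suppose that for each $t\in I$ there are $f,g\in\cF$ with
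\[
|f(z_t)-g(z_t)|>\epsilon\qquad\text{and}\qquad\sum_{s\in I,\,s<t}\big((f-g)^2(z_s)\wedge\epsilon^2\big)\le B .
\]
Then $|I|\le d\,(B/\epsilon^2+1)$.
\end{lemma}
\begin{proof}
Start with an infinite sequence of empty lists. Take the $t\in I$ in increasing order, and append $z_t$ to the first list of which it is $\epsilon$-independent. Every list has length at most $d$. If $z_t$ passes over a list, then $(f-g)^2$ sums to more than $\epsilon^2$ on that list, so $(f-g)^2\wedge\epsilon^2$ sums to at least $\epsilon^2$ there. The lists use disjoint indices. Hence $z_t$ passes over at most $B/\epsilon^2$ of them, and at most $B/\epsilon^2+1$ lists are ever used.
\end{proof}

\end{document}
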